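# THE SHARP DETECTOR TAX FOR TEST-TIME ADAPTATION IN PIECEWISE-STATIONARY CMDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy that adapts during deployment acts through its current parameters, so it must recover after a regime change and then stay recovered. The detector-coupled bound of Anonymous (2027) controls cumulative surrogate regret, with a linear charge for detection delay and a square-root charge for false alarms. Switching-regret algorithms avoid both charges, but they can deploy a poor iterate long after a change. We bound a stronger quantity, the *settling error*: the largest excess loss from the current round to the end of its regime. Our algorithm, *SoftRestart*, uses one stochastic subgradient per round. At round $t$, the $n$-th round of its regime, its expected settling error is at most a universal constant times

$$DG\Big[\rho(q^2t,n)+\min\{1,D_d/n\}\,\rho(t,n)\Big],\qquad \rho(K,n)=\min\Big\{1,\sqrt{\tfrac{\log(e+K/n)}{n}}\Big\}.$$

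Here $D$ is the domain diameter, $G$ the gradient bound, $D_d$ the expected delay, and $q$ the expected number of false alarms, truncated at one. A lower bound matches this expression in every parameter, for all learners that keep the rate $t^{-1/2}$ on stationary streams. The expected settling errors of the same algorithm sum to $O(DG\sum_i\sqrt{T_i})$ over regimes of lengths $T_i$. This order is optimal even for ordinary regret with known switch times.

## 1 INTRODUCTION

A provisioning controller or trading policy modelled as a constrained Markov decision process (CMDP) may meet several regimes after it is deployed. One response is to freeze the trained policy and fit a bounded adapter online to a convex next-step prediction loss. Each iterate of that fit is used to take real actions. An operator therefore needs to know how soon after a change the adapter becomes accurate, and whether a later false alarm can spoil it. How much does an imperfect change detector help with this?

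Anonymous (2027, Theorem 2) analyses projected gradient descent whose step-size clock restarts at each detector firing. With $R$ switches in $T$ rounds, expected delay $D_d$ and at most $TP_{\mathrm{FA}}$ expected false alarms, that theorem gives

$$\mathbb E[\mathrm{Reg}_{\mathrm{ssl}}(T)]\le DG\Big[2\sqrt{T(R+1+TP_{\mathrm{FA}})}+RD_d\Big].\tag{1}$$

Its authors call the two detector terms the *detector tax*. For cumulative regret, this tax can already be avoided. The RESET algorithm of Pasteris et al. (2024), applied to linearised losses, attains $O(DG\sum_i\sqrt{T_i})$ with no detector.

A cumulative bound does not answer the operator's question. Both algorithms can deploy an iterate with constant excess loss after an arbitrarily long stationary period (Remark 7). We therefore charge each round for the worst excess loss still to come in its regime, and obtain three results.

1. We bound this settling error at every round, under the assumptions behind (1). Missed detections are also allowed.
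2. We prove a matching lower bound on a one-dimensional log-likelihood problem. This determines the per-round detector tax up to constants, for all delays and false-alarm budgets.
3. We show that the settling errors sum to $O(DG\sum_i\sqrt{T_i})$. Up to the constant, this strengthens (1), and also the guarantee that RESET provides in this setting.

Like (1), these results concern a convex surrogate on a target stream that does not react to the adapter. Statements about policy value need a further premise, which we keep in a separate corollary.

## 2 RELATED WORK

**Switching and interval regret.** The path-length bound of Zhang et al. (2018) implies regret $O(\sqrt{(R+1)T})$ without a detector, and Pasteris et al. (2024) sharpen this to $O(\sum_i\sqrt{T_i})$. We use RESET as a subroutine and claim no novelty for that rate on ordinary regret. Strongly adaptive methods give $O(\sqrt{n\log T})$ regret on every window of length $n$ (Daniely et al., 2015; Jun et al., 2017). Recent reductions connect interval, switching and dynamic regret (Wang et al., 2026a;b). These guarantees bound sums of losses, as do those for detection-augmented RL (Gerogiannis et al., 2026) and mean tracking (Gafni et al., 2026).

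**Guarantees for the current iterate.** On a stationary problem, the step sizes behind (1) lose a logarithm at the last iterate (Harvey et al., 2019; Beretta et al., 2026). No horizon-free step-size schedule is optimal there (Kornowski & Shamir, 2026). Querying gradients at a running average restores the rate $n^{-1/2}$ (Nesterov & Shikhman, 2015; Cutkosky, 2019a), provided the averaging starts at the right time. Cutler et al. (2023) track drifting minimisers under strong convexity and smoothness. The closest per-round results under unknown change select a look-back window (Mazzetto & Upfal, 2023; Huang & Wang, 2023). They evaluate stored sample losses at many points, and their bounds depend on the dimension or class complexity. None of these works prices an external detector.

Table 1: Closest results, with $D=G=1$ and constants suppressed.

| | Switch information | Cumulative bound | Iterate at regime age $n$ |
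|---|---|---|---|
| Anonymous (2027) | imperfect detector | $\sqrt{T(R+1+TP_{\mathrm{FA}})}+RD_d$ | error can be constant |
| Pasteris et al. (2024) | none | $\sum_i\sqrt{T_i}$ | error can be constant |
| Jun et al. (2017) | none | $\sum_i\sqrt{T_i\log T}$ | window averages only |
| Cutkosky (2019a), restarted | exact times | $\sum_i\sqrt{T_i}$ | $n^{-1/2}$ |
| **SoftRestart** | imperfect detector, or none | $\sum_i\sqrt{T_i}$, **for settling errors** | **sharp rate (6)** |

**Borrowed techniques.** Our update is an anytime online-to-batch average (Cutkosky, 2019a) with learned weights. Treating the displacement as an online decision follows Cutkosky et al. (2023). The weights come from multiplicative betting (Cesa-Bianchi et al., 2007; Orabona & Pál, 2016), and the bets are added as in Cutkosky (2019b). Replenishing them resembles fixed share (Herbster & Warmuth, 1998) and the Shiryaev–Roberts statistic (Roberts, 1966). Our maximal inequality uses Burkholder's method (Osękowski, 2012). The lower bound uses the asymmetric two-point argument of adaptive estimation (Lepski, 1990; Brown & Low, 1996), and related logarithms occur in detection delay (Lorden, 1971; Liu et al., 2026). To our knowledge, the partial clock reset, the sharp detector-dependent rate, and the cumulative bound on settling errors are new.

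## 3 SETTING AND SOFT-RESTART FRAMEWORK

The adapter $\theta$ lies in a compact convex Euclidean set $\mathcal B$ of diameter at most $D$. Unknown deterministic times $1=\tau_0<\tau_1<\dots<\tau_{R+1}=T+1$ divide the horizon into regimes $\mathcal I_i=\{\tau_i,\dots,\tau_{i+1}-1\}$ of lengths $T_i$. The *age* of round $t\in\mathcal I_i$ is $t-\tau_i+1$. Logarithms are natural.

**Assumption 1 (Convex surrogate).** *Regime $i$ has a convex loss $\ell_i$ with a minimiser $\theta_i^\star\in\mathcal B$. There is a filtration $(\mathcal F_t)$ such that the iterate $\theta_t$ and the event that the detector fires at round $t$ are $\mathcal F_{t-1}$-measurable. For $t\in\mathcal I_i$, the learner receives an $\mathcal F_t$-measurable vector $g_t$ with $\|g_t\|\le G$ and $\bar g_t:=\mathbb E[g_t\mid\mathcal F_{t-1}]\in\partial\ell_i(\theta_t)$.*

For $i\ge1$, the first firing in $\mathcal I_i$ is *matched*, and its delay $d_i$ is its distance from $\tau_i$. If there is no such firing, put $d_i=T_i$. The remaining firings are *false*, and $F_i$ counts those in $\mathcal I_i$.

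**Assumption 2 (Detector quality).** *For given $D_d,f\in[0,\infty]$, we have $\mathbb E d_i\le D_d$ for $i\ge1$ and $\mathbb EF_i\le f$ for $i\ge0$.*

The hypotheses of (1) imply these assumptions with $f=TP_{\mathrm{FA}}$. We require no separation between switches, and the detector may depend on the data. With $D_d=f=\infty$, Assumption 2 is empty and the algorithm below ignores the detector.

For $t\in\mathcal I_i$, define the excess loss and the settling error by

$$h_t=\ell_i(\theta_t)-\ell_i(\theta_i^\star),\qquad \bar h_t=\max_{t\le s<\tau_{i+1}}h_s .$$

Then $\mathrm{Reg}_{\mathrm{ssl}}(T)=\sum_th_t\le\sum_t\bar h_t$.

**SoftRestart.** Rescale so that $D=G=1$. The algorithm maintains *guides* $z_{k,t}\in\mathcal B$, each with a *wealth* $w_{k,t}\ge0$ and a betting fraction $\lambda_{k,t}$.

- For each $k\ge1$ with $4^{k+1}\le T$, let $\eta_k=2^{-k-1}$. Guide $k$ follows $z_{k,t+1}=\Pi_{\mathcal B}(z_{k,t}-\eta_kg_t)$. Set $w_{k,1}=0$ and $\lambda_{k,t}=\eta_k$.
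- Guide $0$ is RESET run on the losses $\langle g_t,\cdot\rangle$. Set $\eta_0=w_{0,1}=1/4$ and $\lambda_{0,t}=w_{0,t}$.

Initial points, including $\theta_0$, are arbitrary in $\mathcal B$. A clock $\kappa_t$ starts at $\kappa_0=0$ and advances by one per round. A firing at round $a$ lowers it to $m_a=1+D_d+f^2a$ if it is above that value. Equivalently,

$$\kappa_t=\min\big(\{t\}\cup\{m_a+t-a:\ a\le t\text{ is a firing}\}\big).\tag{2}$$

At round $t$ the algorithm deploys the convex combination

$$\theta_t=\frac{\theta_{t-1}+\sum_kb_{k,t}z_{k,t}}{1+\sum_kb_{k,t}},\qquad b_{k,t}=\lambda_{k,t}w_{k,t}.\tag{3}$$

It receives $g_t$, computes $c_{k,t}=\langle g_t,\theta_t-z_{k,t}\rangle\in[-1,1]$, and sets

$$w_{k,t+1}=\min\Big\{\eta_k,\ w_{k,t}\big(1+\lambda_{k,t}c_{k,t}-\lambda_{k,t}^2\big)+\iota_{k,t}\Big\}.\tag{4}$$

The *grants* are $\iota_{0,t}=0$ and, for $k\ge1$,

$$\iota_{k,t}=\frac{\eta_k}{(1+\eta_k^2\kappa_t)^2}\,\mathbf 1\{\eta_k^{-2}\text{ divides }t\}.\tag{5}$$

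A guide gains influence when it outperforms the deployed iterate. A firing raises the grants, which lets a useful guide gain influence sooner.

Each round takes one subgradient and $O(\log T)$ projections. All iterates lie in $\mathcal B$, so the radius-based cost guarantee of Anonymous (2027, Proposition 3) continues to apply under its own assumptions.

## 4 MAIN RESULTS

Put $q=\min\{1,f\}$, and define

$$\rho(K,n)=\min\Big\{1,\sqrt{\frac{\log(e+K/n)}{n}}\Big\},\qquad \psi(t,n)=\rho(q^2t,n)+\min\Big\{1,\frac{D_d}{n}\Big\}\rho(t,n).$$

**Theorem 3 (Detector-coupled settling error).** *Under Assumptions 1 and 2, SoftRestart has both of the following properties, for a universal constant $C$.*

*(a) At every round $t$, with $n$ its age,*

$$\mathbb E[\bar h_t]\le C\,DG\,\psi(t,n).\tag{6}$$

*(b) For all values of $D_d$ and $f$,*

$$\mathbb E[\mathrm{Reg}_{\mathrm{ssl}}(T)]\le\sum_{t=1}^T\mathbb E[\bar h_t]\le C\,DG\sum_{i=0}^R\sqrt{T_i}\le C\,DG\sqrt{(R+1)T}.\tag{7}$$

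The proofs give $C=8000$ in (a) and $C=830$ in (b). We have not optimised these values. Part (b) needs its own argument, because summing (6) would leave logarithmic factors.

To pass to policy value, suppose $\ell_i$ is the expected negative log-likelihood of a predictive law $p_\theta$ under the true law $p^{(i)}$. Following Anonymous (2027), let $V_i$ denote value in regime $i$, let $\pi_i^\star$ be the best feasible in-ball policy, and put

$$\varepsilon_i=\mathrm{KL}(p^{(i)}\|p_{\theta_i^\star}),\qquad A_T=\sum_iT_i[V_i(\pi_i^\star)-V_i(\theta_i^\star)]_+,\qquad \mathrm{Reg}_{\mathrm{val}}(T)=\sum_i\sum_{t\in\mathcal I_i}\big(V_i(\pi_i^\star)-V_i(\theta_t)\big).$$

**Corollary 4 (Conditional value transfer).** *Assume also that $|V_i(\theta)-V_i(\theta')|\le C_V\mathrm{TV}(p_\theta,p_{\theta'})$ on $\mathcal B$. For $t\in\mathcal I_i$ of age $n$,*

$$\mathbb E\max_{t\le s<\tau_{i+1}}|V_i(\theta_s)-V_i(\theta_i^\star)|\le C_V\Big(\sqrt{C\,DG\,\psi(t,n)}+\sqrt{2\varepsilon_i}\Big).$$

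*Moreover,*

$$\mathbb E[\mathrm{Reg}_{\mathrm{val}}(T)]\le A_T+C_V\Big(C\,DG\,T\sum_i\sqrt{T_i}\Big)^{1/2}+C_V\sum_iT_i\sqrt{2\varepsilon_i}.$$

The last bound has no delay term. This is consistent with the $\Omega(RD_d)$ value lower bound of Anonymous (2027). In that construction only the unobserved reward changes, so accurate prediction does not identify a good policy.

For the lower bound, a *Laplace instance* has $\mathcal B=[-D/2,D/2]$, independent targets $Y_t\in\{-D,D\}$ whose law is constant in each regime, and sample loss $G|Y_t-\theta|$. Up to an additive constant, this is the negative log-likelihood of a Laplace location model. Its detector matches every switch, with expected delay at most $D_d$, and has at most $f$ expected false firings in total. These instances therefore satisfy the hypotheses of (1) with $TP_{\mathrm{FA}}=f$.

**Theorem 5 (Matching lower bounds).** *Consider any learner, possibly randomised, that observes the targets and the firings.*

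*(a) Let $1\le n<t<T$ and $A\ge1$. Suppose $\mathbb Eh_t\le A\,DG/\sqrt t$ on every Laplace instance without a switch. Then some Laplace instance with one switch, at round $t-n+1$, has*

$$\mathbb Eh_t\ge\frac{DG\,\psi(t,n)}{168\sqrt{1+\log A}}.$$

*(b) For all regime lengths $T_0,\dots,T_R$, some Laplace instance with a perfect detector has $\mathbb E[\mathrm{Reg}_{\mathrm{ssl}}(T)]\ge\frac1{12}DG\sum_i\sqrt{T_i}$.*

Since $\psi(t,t)\le3/\sqrt t$, SoftRestart meets the hypothesis of (a) with a universal $A$. Thus $DG\,\psi(t,n)$ is the optimal order, for both $h_t$ and $\bar h_t$, among learners that are rate-optimal on stationary streams. Some such hypothesis is necessary, since a learner designed for one pair $(t,n)$ could simply restart at round $t-n+1$. Part (b) is the standard two-point bound, included for completeness.

**Corollary 6 (When the detector matters).**

*(i) If $n\ge q^2t$ and $n\ge D_d\sqrt{\log(e+t)}$, then $\psi(t,n)\le3/\sqrt n$, which is the rate for known switch times.*

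*(ii) If $f\ge1$ or $n\le D_d$, then $\rho(t,n)\le\psi(t,n)\le2\rho(t,n)$. In this case, ignoring the detector is optimal up to a constant.*

*(iii) In each regime separately,*

$$\sum_{t\in\mathcal I_i}\mathbb E\bar h_t\le4C\,DG\Big[\sqrt{T_i\log(e+q^2T/T_i)}+\sqrt{D_d\log(e+T)}\Big].$$

**Remark 7 (The two closest algorithms satisfy neither (6) nor (7)).** Take a Laplace instance with no switch, $\mathbb P(Y_t=D)=1/4$, and one false firing at round $T-1$. The algorithm behind (1) then takes a step of length $D$, so $\theta_T=Y_{T-1}/2$ and $\mathbb Eh_T=DG/8$. Hence $\sum_t\mathbb E\bar h_t\ge DG\,T/8$.

For RESET, take $T$ a power of two and the noiseless loss $\ell(\theta)=\theta$ on $[0,1]$. Let its base learners start at a fixed point, which by reflection we may take to be at least $1/2$. Its top level uses Hedge, at rate $\Theta(T^{-1/2})$, to mix one base learner with the aggregate of all lower levels. That aggregate has total loss $O(\sqrt T)$ on the first half of the horizon, so it retains constant weight. All lower levels are reinitialised for round $T/2+1$. Therefore $h_{T/2+1}=\Omega(1)$ and $\sum_t\bar h_t=\Omega(T)$.

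## 5 PROOF SKETCHES

**Theorem 3.** By (3), the guides' total winnings equal $\langle g_t,\theta_{t-1}-\theta_t\rangle$. By convexity, their expected winnings are at most the decrease in loss. So excess loss plus total wealth is a supermartingale, apart from the grants. The fee $\lambda^2$ in (4) controls its variance and gives a maximal inequality.

If the excess loss stays well above $\eta_k$, guide $k$ reaches its cap in about $\eta_k^{-2}\log(e+\eta_k^2\kappa_t)$ rounds. The cap then removes wealth, which contracts the potential. Iterating over scales gives the rate $\rho(\kappa,n)$. The reset value $m_a$ is large enough that late and false firings add only $O(n^{-1/2})$ in expected grants. For (b), the reciprocal wealth of guide $0$ telescopes across regime boundaries.

**Theorem 5.** A learner that is accurate on stationary streams can only rarely react to a short misleading run of targets. A false firing of probability $q$ relaxes this restriction by a factor $1/q$. A delayed firing leaves it in full force. Complete proofs are in the appendix.

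## 6 DISCUSSION

Detector quality does not affect the optimal order of cumulative surrogate regret, even when each round is charged its settling error. It does affect recovery at a given round, by at most a factor of order $\sqrt{\log(e+t/n)}$. Resetting the clock to $1+D_d+f^2t$ obtains all of the available benefit, up to constants.

**Limitations.** Our constants are far larger than the constant in (1). The improvement is in the order of the bound and the strength of the criterion, and we report no experiments. The guarantees are in expectation. They do not cover nonconvex adapters, adapter-dependent targets, or cumulative constraint violation. Using the detector requires upper bounds on $D_d$ and $f$, although the detector-free version needs neither.

Theorem 5 places a false firing at an unfavourable round, as the hypotheses of (1) permit. If each round's false-alarm probability is instead at most $P_{\mathrm{FA}}$, our upper bound holds with $f=TP_{\mathrm{FA}}$ and our lower bound with $f=P_{\mathrm{FA}}$. We leave the sharp rate in that narrower model open.

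---

# APPENDIX

## A STANDING CONVENTIONS AND CONSTANTS

Divide points by $D$, subgradients by $G$ and losses by $DG$, so that $D=G=1$. For $t\in\mathcal I_i$, convexity gives

$$0\le h_t\le\langle\bar g_t,\theta_t-\theta_i^\star\rangle=\mathbb E[\langle g_t,\theta_t-\theta_i^\star\rangle\mid\mathcal F_{t-1}]\le1.\tag{8}$$

Write $S=\sum_i\sqrt{T_i}\ge\sqrt T$. When regime $i$ is understood, $\bar\tau=\tau_{i+1}-1$ denotes its last round.

**Guide regret.** For $k\ge1$, any $\theta\in\mathcal B$, and any interval $I$ of at most $M$ rounds, the telescoping bound for projected gradient descent (Zinkevich, 2003) is

$$\sum_{t\in I}\langle g_t,z_{k,t}-\theta\rangle\le\frac1{2\eta_k}+\frac{\eta_kM}2.\tag{9}$$

For guide $0$ we use Theorem 2.2 of Pasteris et al. (2024). Suppose the horizon is a power of two, the losses are convex with values in $[0,1]$, and the base algorithm tuned for $\Lambda$ rounds has regret at most $\gamma\sqrt\Lambda$. The theorem states that, for every loss sequence and every partition into intervals $I$, the static regrets of RESET on these intervals sum to at most

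$$\Big(\frac{\sqrt2}{\sqrt2-1}\,\gamma+\frac{\sqrt{8\log2}}{3-2\sqrt2}\Big)\sum_I\sqrt{|I|}.$$

Gradient descent with step $\Lambda^{-1/2}$ has $\gamma=1$, so the coefficient is below $18$. Our linear losses lie in $[0,1]$ after adding constants, which do not affect RESET. Pad the last regime with fewer than $T$ zero losses to reach a power of two. Then, pathwise,

$$\sum_i\sum_{t\in\mathcal I_i}\langle g_t,z_{0,t}-\theta_i^\star\rangle\le18(S+\sqrt T)\le36S.\tag{10}$$

**Wealth accounting.** Let $o_{k,t}\ge0$ be the amount removed by the minimum in (4). Define

$$W_t=\sum_kw_{k,t},\qquad Q_t=\sum_k\lambda_{k,t}^2w_{k,t},\qquad O_t=\sum_ko_{k,t},\qquad \iota_t=\sum_k\iota_{k,t},\qquad J(r,t)=\sum_{s=r+1}^t\iota_s .$$

By induction, $0\le w_{k,t}\le\lambda_{k,t}\le\eta_k\le1/4$ and $w_{0,t}>0$. Hence $Q_t\le W_t\le3/4$. For every $\eta>0$,

$$W_t\le\eta^{-2}Q_t+3\eta.\tag{11}$$

Indeed, guides with $\lambda_{k,t}\ge\eta$ contribute at most $\eta^{-2}Q_t$. Among the others, guide $0$ contributes at most $\eta$, and the rest contribute at most $\sum_{k\ge1:\,\eta_k<\eta}\eta_k\le2\eta$.

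Our potential is

$$\Phi_t=h_t+W_{t+1}\in(0,2].$$

## B PROOF OF THEOREM 3

**Lemma 8 (Potential inequality).** *If $t-1$ and $t$ lie in the same regime, then*

$$\Phi_t\le\Phi_{t-1}-Q_t-O_t+\iota_t+\nu_t,\tag{12}$$

*where $\mathbb E[\nu_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\nu_t^2\mid\mathcal F_{t-1}]\le W_tQ_t$. Consequently, for $\sigma\le r\le t$ in one regime,*

$$\mathbb E\Big[\Phi_t+\sum_{s=r+1}^t(Q_s+O_s)\,\Big|\,\mathcal F_\sigma\Big]\le\mathbb E[\Phi_r+J(r,t)\mid\mathcal F_\sigma].\tag{13}$$

*Proof.* Equation (3) says that $\theta_t-\theta_{t-1}=\sum_kb_{k,t}(z_{k,t}-\theta_t)$. This vector is $\mathcal F_{t-1}$-measurable. Put $\nu_t=\langle\bar g_t-g_t,\theta_t-\theta_{t-1}\rangle$. The subgradient inequality at $\theta_t$ gives

$$h_t-h_{t-1}\le\langle\bar g_t,\theta_t-\theta_{t-1}\rangle=-\sum_kb_{k,t}c_{k,t}+\nu_t .$$

Summing (4) over $k$ gives $W_{t+1}-W_t=\sum_kb_{k,t}c_{k,t}-Q_t-O_t+\iota_t$. Adding the two relations proves (12).

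The variable $\nu_t$ is conditionally centred. By Cauchy–Schwarz,

$$\mathbb E[\nu_t^2\mid\mathcal F_{t-1}]\le\mathbb E[\langle g_t,\theta_t-\theta_{t-1}\rangle^2\mid\mathcal F_{t-1}]\le\Big(\sum_k\lambda_{k,t}w_{k,t}\Big)^2\le W_tQ_t .$$

Summing (12) and taking conditional expectations proves (13). □

**Lemma 9 (Maximal inequality).** *For $t\in\mathcal I_i$, $\ \mathbb E\bar h_t\le2\,\mathbb E\Phi_t+2\,\mathbb EJ(t,\bar\tau)$.*

*Proof.* Let $t<s\le\bar\tau$. Since $Q_s\le W_s\le\Phi_{s-1}$,

$$\mathbb E[(\Phi_{s-1}-Q_s+\nu_s)^2\mid\mathcal F_{s-1}]\le\Phi_{s-1}^2-Q_s(2\Phi_{s-1}-Q_s-W_s)\le\Phi_{s-1}^2.\tag{14}$$

For $x\ge0$ and $z>0$, let $\Gamma(x,z)=z+x^2/z$ if $x\le z$, and $\Gamma(x,z)=2x$ otherwise. This function is nondecreasing and $2$-Lipschitz in $x$. It also satisfies

$$z\le\Gamma(x,z)\le z+x^2/z,\qquad\Gamma(x,\max\{x,z\})=\Gamma(x,z).$$

Let $Z_s=\max_{t\le r\le s}\Phi_r$. By (12), $[\Phi_s-\iota_s]_+\le|\Phi_{s-1}-Q_s+\nu_s|$. Therefore

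$$\Gamma(\Phi_s,Z_s)=\Gamma(\Phi_s,Z_{s-1})\le Z_{s-1}+\frac{(\Phi_{s-1}-Q_s+\nu_s)^2}{Z_{s-1}}+2\iota_s .$$

Using (14) and $\Phi_{s-1}\le Z_{s-1}$, we obtain $\mathbb E\Gamma(\Phi_s,Z_s)\le\mathbb E\Gamma(\Phi_{s-1},Z_{s-1})+2\mathbb E\iota_s$. Sum this over $s$. The claim follows because $\Gamma(\Phi_t,Z_t)=2\Phi_t$ and $\bar h_t\le Z_{\bar\tau}\le\Gamma(\Phi_{\bar\tau},Z_{\bar\tau})$. □

**Lemma 10 (Remaining grants).** *If $r\in\mathcal I_i$ has age $n$, then $\mathbb EJ(r,\bar\tau)\le34/\sqrt n$.*

*Proof.* First consider a hypothetical clock that reads $m>0$ at some round and afterwards advances by one per round. Guide $k$ is paid once every $\eta_k^{-2}$ rounds. From that round on, its grants (5) under this clock total at most

$$\eta_k\sum_{j\ge0}(1+\eta_k^2m+j)^{-2}\le\frac{2\eta_k}{1+\eta_k^2m}\le2\min\Big\{\eta_k,\frac1{\eta_km}\Big\}.$$

Split the sum over $k$ at $\eta_k=m^{-1/2}$. The two geometric series show that all grants under this clock total at most $8/\sqrt m$.

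Call a firing $a\in\mathcal I_i$ *late* if $a\ge\tau_i+n/2$. Let $r<s\le\bar\tau$. Every other firing $a\le s$, including those in earlier regimes, has

$$m_a+s-a\ge1+s-\tau_i-n/2=n/2+(s-r).$$

Also $s\ge n/2+(s-r)$. By (2), $\kappa_s$ is therefore at least the minimum of $n/2+(s-r)$ and the values $m_a+s-a$ over late $a\le s$.

A grant decreases with the clock. So each actual grant is at most the sum of the corresponding grants under these clocks, which gives

$$J(r,\bar\tau)\le8\sqrt{2/n}+8\sum_{a\text{ late}}m_a^{-1/2}.$$

If $D_d$ or $f$ is infinite, the last sum vanishes. Otherwise we bound its two parts.

- The matched firing is late with probability at most $\min\{1,2D_d/n\}\le\sqrt{2D_d/n}$, and it has $m_a\ge1+D_d$. Its expected contribution to the sum is at most $\sqrt{2/n}$.
- Each late false firing has $m_a\ge1+f^2n/2$. Their expected contribution is at most $f/\sqrt{1+f^2n/2}\le\sqrt{2/n}$.

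The total is at most $24\sqrt{2/n}\le34/\sqrt n$. □

**Lemma 11 (Recovery).** *Let $\sigma<t$ lie in regime $i$, and put $N=t-\sigma$. Then*

$$\mathbb E[\Phi_t\mid\mathcal F_\sigma]\le600\,\rho(\kappa_\sigma,N)+4\,\mathbb E[J(\sigma,t)\mid\mathcal F_\sigma].$$

*Proof.* Write $\phi_s=\mathbb E[\Phi_s\mid\mathcal F_\sigma]$ and $j(u,v)=\mathbb E[J(u,v)\mid\mathcal F_\sigma]$. The number $K=\kappa_\sigma+N$ is $\mathcal F_\sigma$-measurable, and $\kappa_s\le K$ for $\sigma\le s\le t$. For $0<x\le K$, put

$$\beta(x)=\sqrt{\log(eK/x)/x}.$$

*Step 1: contraction.* We show that, for $\sigma\le u<v\le t$ and $M=v-u$,

$$\phi_v\le\tfrac14\phi_u+\tfrac54\,j(u,v)+75\,\beta(M).\tag{15}$$

Let $L=\log(eK/M)\ge1$, and let $\eta$ be the integer power of two with

$$8L\le\eta^2M<32L.$$

If $\eta>1/4$, then $75\beta(M)>75\eta/\sqrt{32}>2$, so (15) holds. Otherwise $16\le\eta^{-2}\le M/8$, and $\eta=\eta_k$ for a guide $k\ge1$ that the algorithm maintains.

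Let $s$ be the first multiple of $\eta^{-2}$ greater than $u$. Both $k$ and $s$ are $\mathcal F_\sigma$-measurable. We have $v-s-1\ge7M/8-1\ge M/2$. The grant at round $s$ ensures

$$w_{k,s+1}\ge\eta\,(1+\eta^2K)^{-2}.\tag{16}$$

For $s<r\le v$, put $y=\eta c_{k,r}-\eta^2$, so that $|y|\le\frac54\eta<\frac13$. On this range,

$$\log(1+y)\ge y-\tfrac34y^2\ge\eta c_{k,r}-\tfrac52\eta^2.$$

If $o_{k,r}=0$, then $w_{k,r+1}\ge w_{k,r}(1+y)$. If $o_{k,r}>0$, then $w_{k,r+1}=\eta$ and $w_{k,r}(1+y)\le\eta+o_{k,r}\le\eta e^{o_{k,r}/\eta}$. In both cases,

$$\log w_{k,r+1}\ge\log w_{k,r}+\eta c_{k,r}-\tfrac52\eta^2-O_r/\eta .$$

Sum over $r$, and use (16) and $w_{k,v+1}\le\eta$. This gives

$$\sum_{r=s+1}^vc_{k,r}\le\frac{2\log(1+\eta^2K)}\eta+\frac52\eta M+\frac1{\eta^2}\sum_{r=s+1}^vO_r .$$

Add (9) with $\theta=\theta_i^\star$, and add (11) for each round. Pathwise,

$$\sum_{r=s+1}^v\big(\langle g_r,\theta_r-\theta_i^\star\rangle+W_r\big)\le\frac{\frac12+2\log(1+\eta^2K)}\eta+6\eta M+\frac1{\eta^2}\sum_{r=u+1}^v(Q_r+O_r).$$

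Now take expectations given $\mathcal F_\sigma$. By (8), the left side becomes at least $\sum_{r=s+1}^{v-1}\phi_r$. This sum has at least $M/2$ terms, and by (13) each is at least $[\phi_v-j(u,v)]_+$. Also by (13), the last sum on the right has conditional expectation at most $\phi_u+j(u,v)$. Dividing by $M/2$ gives

$$\phi_v-j(u,v)\le\frac{1+4\log(1+\eta^2K)}{\eta M}+12\eta+\frac2{\eta^2M}\big(\phi_u+j(u,v)\big).$$

Here $2/(\eta^2M)\le1/4$. Moreover $1+\eta^2K\le33LK/M$, so

$$\log(1+\eta^2K)\le\log33+\log L+L-1\le\tfrac72L.$$

The first two terms on the right thus total at most $(15/\sqrt8+12\sqrt{32})\sqrt{L/M}\le75\beta(M)$. This proves (15).

*Step 2: iteration.* The function $\beta$ is decreasing, and $\beta(x/\alpha)^2\le\alpha(1+\log\alpha)\beta(x)^2$ for $\alpha\ge1$. In particular, $\beta(x/2)\le2\beta(x)$ and $\beta(x/3)\le\frac83\beta(x)$. We prove by induction that

$$\phi_{\sigma+x}\le400\,\beta(x)+4\,j(\sigma,\sigma+x),\qquad x=1,\dots,N.$$

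For $x=1$ this holds because $\beta(1)\ge1$. For $x\ge2$, apply (15) with $u=\sigma+\lceil x/2\rceil$ and $v=\sigma+x$, so that $M=\lfloor x/2\rfloor\ge x/3$. Then

$$\phi_v\le100\,\beta(x/2)+j(\sigma,u)+\tfrac54j(u,v)+75\,\beta(x/3)\le400\,\beta(x)+4\,j(\sigma,v).$$

Finally, $\beta(N)^2=(1+\log(1+\kappa_\sigma/N))/N\le2\log(e+\kappa_\sigma/N)/N$. Together with $400\sqrt2<600$ and $\Phi_t\le2$, this proves the lemma. □

**Proof of Theorem 3(a).** We have $\psi(t,n)\ge n^{-1/2}$, so the case $n=1$ follows from (8). For $n\ge2$, put $N=\lfloor n/2\rfloor\ge n/3$ and $\sigma=t-N$. Round $\sigma$ has age $\lceil n/2\rceil$. Lemmas 9, 11 and 10 give

$$\mathbb E\bar h_t\le1200\,\mathbb E\rho(\kappa_\sigma,N)+8\,\mathbb EJ(\sigma,\bar\tau)\le1200\,\mathbb E\rho(\kappa_\sigma,N)+\frac{385}{\sqrt n}.\tag{17}$$

For $K\ge0$ we have $\log(e+6+3K/n)\le3\log(e+K/n)$. Hence

$$\kappa_\sigma\le K+2n\quad\Longrightarrow\quad\rho(\kappa_\sigma,N)\le3\rho(K,n).\tag{18}$$

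We claim that $\mathbb E\rho(\kappa_\sigma,N)\le6\psi(t,n)$. The bound $\kappa_\sigma\le t$ always holds. There are three cases.

- If $i=0$, then $t=n$, and (18) applies with $K=q^2t$.
- If $f\ge1$ or $n\le D_d$, apply (18) with $K=t$ and use $\rho(t,n)\le\psi(t,n)$.
- Otherwise $i\ge1$, $q=f$ and $D_d<n$. On the event $\{d_i<n/2\}$, a matched firing $a\in[\tau_i,\sigma]$ exists, and
$$\kappa_\sigma\le m_a+\sigma-a\le D_d+f^2t+(1+\sigma-\tau_i)\le q^2t+2n.$$
The complementary event has probability at most $2D_d/n$, and on it we use $K=t$. Thus $\mathbb E\rho(\kappa_\sigma,N)\le3\rho(q^2t,n)+6(D_d/n)\rho(t,n)$.

This proves the claim. Substituting in (17) gives $\mathbb E\bar h_t\le8000\,\psi(t,n)$. □

**Proof of Theorem 3(b).** Put $H=\sum_{t=1}^T\mathbb Eh_t$ and $U=\sum_{t=1}^T\mathbb EW_t$. We bound each in terms of the other.

*Step 1: regret in terms of wealth.* Write $w=w_{0,t}$, $w'=w_{0,t+1}$ and $c=c_{0,t}$. We claim that

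$$c\le\frac1w-\frac1{w'}+5w.\tag{19}$$

Let $y=wc-w^2$, so that $|y|\le\frac54w\le\frac5{16}$. If the cap in (4) is inactive, then

$$\frac1{w'}=\frac1w\Big(1-y+\frac{y^2}{1+y}\Big)\le\frac1w(1-y+3w^2)=\frac1w-c+4w.$$

If it is active, then $w'=1/4\ge w$ and $\frac54w\ge w(1+y)\ge\frac14$. Hence $c\le1\le5w$, and (19) again holds.

Sum (19) over all rounds and add (10). By (8) and $1/w_{0,1}=4$,

$$H\le36S+4+5U\le40S+5U.\tag{20}$$

*Step 2: wealth in terms of regret.* Fix regime $i$. For $\tau_i<t\le\bar\tau$, apply (11) with $\eta=4/\sqrt{t-\tau_i}$:

$$W_t\le\frac{t-\tau_i}{16}Q_t+\frac{12}{\sqrt{t-\tau_i}}.$$

By (13) and Lemma 10,

$$\sum_{t\in\mathcal I_i}(t-\tau_i)\mathbb EQ_t=\sum_{r=\tau_i}^{\bar\tau-1}\sum_{t=r+1}^{\bar\tau}\mathbb EQ_t\le\sum_{r=\tau_i}^{\bar\tau-1}\mathbb E[\Phi_r+J(r,\bar\tau)]\le\sum_{t\in\mathcal I_i}\mathbb E[h_t+W_t]+68\sqrt{T_i}.$$

Use $W_{\tau_i}\le3/4$ for the first round, and sum over regimes. This gives

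$$U\le\frac{H+U}{16}+\Big(\frac34+24+\frac{68}{16}\Big)S=\frac{H+U}{16}+29S.$$

Thus $15U\le H+464S$. Combining this with (20) gives $U\le51S$ and $H\le295S$.

*Step 3: settling errors.* We have $\sum_t\mathbb E\Phi_t\le H+U+1$. Lemmas 9 and 10 now yield

$$\sum_{t=1}^T\mathbb E\bar h_t\le2(H+U+1)+136S\le830S.$$

The last inequality in (7) is Cauchy–Schwarz. □

## C PROOFS OF THE REMAINING RESULTS

**Proof of Corollary 4.** For $s\in\mathcal I_i$, we have $\mathrm{KL}(p^{(i)}\|p_{\theta_s})=h_s+\varepsilon_i$. The triangle inequality and Pinsker's inequality give

$$|V_i(\theta_s)-V_i(\theta_i^\star)|\le C_V\Big(\sqrt{(h_s+\varepsilon_i)/2}+\sqrt{\varepsilon_i/2}\Big)\le C_V\big(\sqrt{h_s}+\sqrt{2\varepsilon_i}\big).$$

For the first claim, maximise over $s$ and apply Jensen's inequality and (6). For the second, sum over $s$, add $A_T$, and combine $\mathbb E\sum_s\sqrt{h_s}\le(T\,\mathbb E\sum_sh_s)^{1/2}$ with (7). □

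**Proof of Theorem 5.** With $D=G=1$, the sample loss on $[-\frac12,\frac12]$ is $|Y-\theta|=1-Y\theta$. Put $y=\theta_t+\frac12\in[0,1]$, and let $0<\epsilon\le\frac12$. If the current target mean is $-\epsilon$, then $h_t=\epsilon y$. If it is $+\epsilon$, then $h_t=\epsilon(1-y)$. The KL divergence between these two target laws, in either order, is

$$\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2.$$

For part (a), let $\tau=t-n+1$. Let $\mathcal E$ be the largest value of $\mathbb Eh_t$ among the one-switch instances constructed below.

*Step 1: a baseline bound.* Take $\epsilon=1/(2\sqrt n)$. Consider two instances with mean $0$ before $\tau$, mean $+\epsilon$ or $-\epsilon$ from $\tau$ on, and a single firing at $\tau$. The observations available for choosing $\theta_t$ have KL divergence at most $3/4$. By Pinsker's inequality, their total variation distance is at most $\sqrt{3/8}<2/3$. The two expected errors therefore average at least $\frac\epsilon2(1-\frac23)$, so

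$$\mathcal E\ge\frac1{12\sqrt n}.\tag{21}$$

*Step 2: an asymmetric test.* Fix a firing pattern on rounds $1,\dots,t$, and run the learner with that pattern. Under $\mathbb P_-$ the mean is $-\epsilon$ throughout. Under $\mathbb P_+$ it changes from $-\epsilon$ to $+\epsilon$ at $\tau$. Suppose that some $K\ge e^{48}A^4n$ satisfies

$$\epsilon\,\mathbb E_-y\le A/\sqrt K\qquad\text{for all }\epsilon\in(0,\tfrac12].\tag{22}$$

We show that $\mathbb E_+h_t\ge\rho(K,n)/20$ for a suitable $\epsilon$. Put

$$\Lambda=\log\frac K{A^2n}\ge\frac12\log\frac Kn\ge24,\qquad\epsilon=\min\Big\{\frac12,\sqrt{\frac\Lambda{24n}}\Big\}\ge\frac1{2\sqrt n}.$$

By (22), $\mathbb E_-y\le2e^{-\Lambda/2}$. Apply the data-processing inequality to a coin that lands heads with probability $y$. The binary divergence satisfies $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$, so

$$(\mathbb E_+y)(\Lambda/2-\log2)-\log2\le3n\epsilon^2\le\Lambda/8 .$$

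Since $\Lambda\ge24$, this forces $\mathbb E_+y\le1/2$, and hence $\mathbb E_+h_t\ge\epsilon/2$. Finally, $\log(e+K/n)\le4\Lambda$ gives $\epsilon\ge\rho(K,n)/10$, as required.

*Step 3: false alarms.* Suppose $q^2t\ge e^{48}A^4n$. Use the pattern with a single firing at $\tau$. Consider the instance without a switch whose detector produces this pattern with probability $q$, independently of everything else, and otherwise stays silent. It is admissible because $q\le f$.

The hypothesis on the learner gives $q\epsilon\,\mathbb E_-y\le A/\sqrt t$, which is (22) with $K=q^2t$. Under $\mathbb P_+$ the same pattern is a perfect detection. Hence $\mathcal E\ge\rho(q^2t,n)/20$.

*Step 4: delay.* Suppose $t\ge e^{48}A^4n$. Use the pattern with no firing through round $t$. The instance without a switch and with a silent detector gives (22) with $K=t$.

In the switching instance, let the detector fire at $t+1$ with probability $p=\min\{1,D_d/n\}$, independently of everything else, and at $\tau$ otherwise. Its expected delay is $pn\le D_d$, and it has no false firings. Hence $\mathcal E\ge p\,\rho(t,n)/20$.

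*Step 5: conclusion.* If $K<e^{48}A^4n$, then $\rho(K,n)\le7\sqrt{(1+\log A)/n}$. By (21), this is at most $84\sqrt{1+\log A}\,\mathcal E$. Together with Steps 3 and 4, this shows that each of the two terms of $\psi(t,n)$ is at most $84\sqrt{1+\log A}\,\mathcal E$. Part (a) follows.

For part (b), give regime $i$ the mean $\pm1/(2\sqrt{T_i})$, with independent uniform signs, and use a perfect detector. Earlier regimes carry no information about the current sign. The argument of Step 1 shows that each round of regime $i$ has expected error at least $1/(12\sqrt{T_i})$, averaged over the signs. Sum over rounds, and choose signs whose regret is at least the average. □

**Proof of Corollary 6.** In (i), the first term of $\psi$ is at most $\sqrt{\log(e+1)/n}$ and the second is at most $n^{-1/2}$. In (ii), one term equals $\rho(t,n)$ and the other is no larger. Running SoftRestart with $D_d=f=\infty$ attains this order.

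For (iii), sum (6) over ages $n\le T_i$, using $t\le T$. For these ages,

$$\log(e+q^2T/n)\le\log(e+q^2T/T_i)\,\big(1+\log(T_i/n)\big).$$

It remains to use $\sqrt{1+x}\le1+x/2$ and to compare the two decreasing sums with the integrals

$$\int_0^{T_i}\frac{1+\frac12\log(T_i/x)}{\sqrt x}\,dx=4\sqrt{T_i},\qquad\int_0^\infty\frac{\min\{1,D_d/x\}}{\sqrt x}\,dx=4\sqrt{D_d}.\qquad\square$$
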